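# Limits to identifying the latent space geometry of network models in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lubold, Chandrasekhar and McCormick estimate the curvature of a network's latent space under a fixed bound on its dimension. We ask how fast that bound may grow. In their model, with exponential link and node fixed effects, a high-dimensional flat space can imitate a compact subset of hyperbolic space or of an open hemisphere, provided the fixed effects stay below a constant determined by that subset. Consider such a model whose locations are not Euclidean. If it has finitely many node types and average degree of order $\lambda\to\infty$, flatness can be rejected when the dimension bound is $o(\lambda^{3/4})$, and no test beats guessing when the bound is of larger order than $\lambda^{3/4}$. For dense graphs on $n$ nodes and compactly supported latent distributions in dimension two or three, the threshold is $n^{3/4}$ up to a logarithmic factor.

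## 1. Introduction

Latent space models explain the ties in a social, economic or biological network by distances between unobserved positions (Hoff, Raftery and Handcock, 2002). The curvature of the space is often given a substantive reading, with positive curvature standing for closure and negative curvature for hierarchy. Such a reading is only warranted if the graph can rule out a flat space.

Lubold, Chandrasekhar and McCormick (2023), henceforth LCM, propose a way to do this. They estimate distances between cliques and check whether those distances embed in each candidate geometry. Their embedding criteria apply in every dimension, but their consistency theorem assumes a fixed upper bound on the dimension. People may differ along very many traits, so it matters how much of the conclusion comes from that bound.

The starting observation is that geometry can be traded against fixed effects. Raise every fixed effect by $c/2$ and lengthen every distance between distinct nodes by $c$. No link probability changes, yet for large enough $c$ the new distances are Euclidean. The price is dimension, since nodes that shared a location must now form a regular simplex. An approximate simplex needs fewer dimensions, but it leaves an excess of triangles in the graph.

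We make two contributions. The first is a construction of flat models whose graphs cannot be distinguished from those of a given curved model (Theorems 1.1 and 1.2). For dense graphs and curved spaces of dimension at most three, any flat dimension of larger order than $n^{3/4}$ suffices. The second shows that, in this case, no other construction improves on the exponent (Theorem 1.3). We give a test that is valid uniformly over all flat models of dimension $o\{(n/\log n)^{3/4}\}$, whatever their locations and fixed effects.

Other work on latent curvature takes the dimension as fixed. This includes the estimator of Wilkins-Reeves and McCormick (2022) and the likelihood ratio test of Li, Xu and Zhu (2023). The closest impossibility result we know is that of Papamichalis and Ruane (2026). They bound the power of tests between three-dimensional geometries when the configuration is small on the scale of the curvature. Here the curvature and the configuration stay fixed as $n$ grows. That an added constant makes finitely many distances Euclidean is classical (Cailliez, 1983). We need a constant that does not depend on the number of points.

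The exponent $3/4$ is known from a different problem, that of distinguishing a soft geometric graph from an Erdős–Rényi graph. Following Bubeck et al. (2016) and Liu and Rácz (2023), Mao, Wu and Xu (2026) proved the threshold $n^{3/4}$ for uniform points on a sphere and dense smooth kernels with nonzero slope at the origin. They also treat linear kernels down to average degree $\log^2 n$. Huang and Li (2026) cover further dense kernels, and Bangachev and Bresler (2023) study the hypercube by Fourier methods. Those papers compare two specified homogeneous models. Our curved model is inhomogeneous, and our null contains every latent distribution. Our indistinguishability argument is also different. It applies information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020) to one coordinate of a hypercube at a time, and it holds at every sparsity.

The rest of this section states the results. Section 2 treats the geometry, Section 3 builds the flat models, and Section 4 builds the test. Section 5 gives examples and Section 6 concludes. Proofs are collected in Appendix A.

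### 1.1. Latent Space Model

Let $\mathcal M^q(\kappa)$ be the $q$-dimensional sphere, Euclidean space or hyperbolic space of curvature $\kappa$, with geodesic distance $d$. Let $\mathcal F(\kappa,q)$ be the set of all probability distributions on $\mathcal M^q(\kappa)\times(-\infty,0]$. Given $F\in\mathcal F(\kappa,q)$, draw locations and fixed effects $(z_i,\nu_i)$, $i\le n$, independently from $F$. Then link the pairs independently with probabilities

$$P_{ij}=\rho\exp\{\nu_i+\nu_j-d(z_i,z_j)\}.\tag{1}$$

Write $\mathbb P_F$ for the law of the resulting graph $G$. The known factor $\rho\in(0,1]$ may depend on $n$, and we put $\lambda=n\rho$. The case $\rho=1$ is the model of LCM. A smaller $\rho$ amounts to capping their fixed effects at $\frac12\log\rho$.

The true model $F^\star\in\mathcal F(\kappa^\star,p)$, with $p\ge2$, does not depend on $n$. We denote its locations by $x_i$. The dimension bound $q\ge1$ may grow with $n$.

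### 1.2. Imitation Problem

A symmetric kernel $S$ with zero diagonal has *negative type* if $\sum a_ia_jS(x_i,x_j)\le0$ for all finite families with $\sum a_i=0$. For a set $\Omega$ of locations, define

$$c_0(\Omega)=\inf\{c\ge0:\ d^2+2cd\text{ has negative type on }\Omega\}.$$

**Assumption 1.1.** Under $F^\star$, the locations lie in a compact subset $\Omega$ of a hyperbolic space or of an open hemisphere. The fixed effects satisfy $\nu\le-c/2$ for some $c>c_0(\Omega)$.

Proposition 2.1 shows that $c_0(\Omega)$ is finite for every such $\Omega$. When $\rho\to0$, the condition on $\nu$ is only a normalization, because we may replace $(\rho,\nu)$ by $(e^c\rho,\nu-c/2)$.

**Theorem 1.1** (Imitation with finitely many locations). *Let Assumption 1.1 hold with $\Omega$ finite. There is a constant $C=C(\Omega,c)$ such that, for every $q\ge C$, some $F_q\in\mathcal F(0,q)$ satisfies*

$$\mathrm{TV}(\mathbb P_{F^\star},\mathbb P_{F_q})\le C\,\frac{\lambda^{3/2}}{q^2}\qquad\text{for all }n\text{ and }\rho.$$

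At bounded average degree, then, a large enough fixed dimension already rules out consistent classification of the geometry.

**Theorem 1.2** (Imitation with general locations). *Let Assumption 1.1 hold. Suppose that $n\to\infty$, $\lambda\ge1$ and*

$$q\Big/\max\big\{\lambda^{3/4},\ (n\lambda)^{p/(2p+2)}\big\}\to\infty.\tag{2}$$

*Then there are priors $\pi_n$ on $\mathcal F(0,q)$ with $\mathrm{TV}\big(\mathbb P_{F^\star},\int\mathbb P_F\,d\pi_n(F)\big)\to0$. Hence every sequence of tests satisfies*

$$\mathbb P_{F^\star}(\text{reject})\le\sup_{F\in\mathcal F(0,q)}\mathbb P_F(\text{reject})+o(1).$$

Under these conditions, an estimator of the manifold class that is consistent at $F^\star$ errs with probability tending to one along some sequence of flat models.

### 1.3. Testing Problem

The positive result applies to any hypothesized curvature $\kappa$.

**Assumption 1.2.** $F^\star$ is supported in a known compact set $\mathcal X\subset\mathcal M^p(\kappa^\star)\times(-\infty,0]$. The support of its locations contains points $\zeta_1,\dots,\zeta_K$ that do not embed isometrically in $\mathcal M^k(\kappa)$ for any $k$.

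Let $V_0$ consist of the first $\lfloor n/2\rfloor$ nodes. Let $\mathcal P(\kappa,q)$ be the set of matrices (1) on $V_0$ that arise from points of $\mathcal M^q(\kappa)\times(-\infty,0]$. For a square matrix $A$, let $A^\circ$ be $A$ with its diagonal set to zero, and put $\|A\|_\circ=\|A^\circ\|_F$.

> **Algorithm 1: Testing curvature $\kappa$ under the dimension bound $q$**
>
> Input: the graph $G$, the factor $\rho$, the set $\mathcal X$ and a radius $r$.
>
> 1. Using only pairs not contained in $V_0$, compute the pilot estimate $\hat P$ of the link probabilities on $V_0$ from Proposition 4.1.
> 2. Let $R=(G-\hat P)^\circ$ on $V_0$. Form $B$ from $\hat P$ by lowering every eigenvalue above $r$ to $r$. The pilot *passes* if
> $$T_2:=\operatorname{tr}(B^\circ R^2)\le3r^3\quad\text{and}\quad T_3:=\operatorname{tr}(R^3)\le3r^3.$$
> 3. Reject if the pilot passes and $\|\hat P-P'\|_\circ^2\ge C_1\lambda^{1/2}r^{3/2}$ for every $P'\in\mathcal P(\kappa,q)$, where $C_1=2\cdot20^6$.

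**Theorem 1.3** (Testing in growing dimension). *Put $L=1$ if $\mathcal X$ is finite and $L=\log\lambda$ otherwise. Suppose that $\lambda\to\infty$ and $q=o\{(\lambda/L)^{3/4}\}$. For a suitable sequence $r$, Algorithm 1 satisfies*

$$\sup_{F\in\mathcal F(\kappa,q)}\mathbb P_F(\text{reject})\to0,$$

*and $\mathbb P_{F^\star}(\text{reject})\to1$ for every $F^\star$ satisfying Assumption 1.2.*

Call flatness *testable* if some tests have size tending to zero over $\mathcal F(0,q)$ and power tending to one at $F^\star$. Call it *untestable* if the power of any tests exceeds their size by at most $o(1)$. The three theorems combine as follows.

**Corollary 1.1.** *Let Assumptions 1.1 and 1.2 hold with $\kappa=0$.*

1. *If $F^\star$ has finite support and $\lambda\to\infty$, flatness is testable when $q/\lambda^{3/4}\to0$ and untestable when $q/\lambda^{3/4}\to\infty$.*
2. *If $\rho=1$ and $p\le3$, flatness is testable when $q/(n/\log n)^{3/4}\to0$ and untestable when $q/n^{3/4}\to\infty$.*

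## 2. Overview of Geometry and the Additive Constant

### 2.1. Embedding Conditions

We use three classical facts.

First, a kernel $S$ on a finite set has negative type exactly when $S(x,y)=|\phi(x)-\phi(y)|^2$ for a map $\phi$ into Euclidean space. In that case $e^{-S}$ is positive semidefinite (Schoenberg, 1938).

Second, by Crofton's formula, $d(x,y)$ is the invariant measure of the totally geodesic hypersurfaces that separate $x$ from $y$ (Santaló, 1976). Thus $d$ has negative type in all three geometries. If we define the diagonal by (1) as well, then **$P$ is positive semidefinite for every curvature and dimension.**

Third, put $f_\kappa(t)=\{1-\cos(\sqrt\kappa\,t)\}/\kappa$, with $f_0(t)=t^2/2$. For points of $\mathcal M^q(\kappa)$, the matrix $f_\kappa(d_{ij})$ has rank at most $q+2$. This is the bilinear representation behind the embedding tests of LCM.

### 2.2. A Uniform Additive Constant

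The next result says that distance dominates every smooth function of itself as a quadratic form.

**Proposition 2.1.** *Let $\Omega$ be a compact subset of a hyperbolic space or an open hemisphere, and let $f\in C^\infty(\mathbb R)$. There is $C=C(\Omega,f)$ such that every nonzero, finitely supported signed measure $\mu$ on $\Omega$ of total mass zero satisfies*

$$-\iint d(x,y)\,d\mu\,d\mu>0,\qquad\Big|\iint f(d(x,y))\,d\mu\,d\mu\Big|\le-C\iint d(x,y)\,d\mu\,d\mu.$$

Taking $f(t)=t^2$ gives $c_0(\Omega)<\infty$. A second choice of $f$ will correct a bias in the construction.

## 3. Imitating a Curved Latent Space with a Flat One

### 3.1. Private Coordinates

Choose $\phi$ with $|\phi(x)-\phi(y)|^2=d^2+2cd$. Give each node an independent uniform vector $u_i\in\{-1,1\}^m$, and set

$$z_i=\big(\phi(x_i),\ \sigma u_i/\sqrt m\big),\qquad 2\sigma^2=c^2.$$

The $u_i$ are nearly orthogonal, so $|z_i-z_j|\approx d(x_i,x_j)+c$. The error in each distance has order $m^{-1/2}$. The following bound shows when these errors leave no trace in the graph.

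Write $u\circ v$ for the coordinatewise product and $v^{(k)}$ for $v$ with its $k$th sign flipped. Expand functions on the hypercube as $f(v)=\sum_I\hat f(I)\prod_{k\in I}v_k$. For $a,b\in[0,1]$, put

$$\eta(a,b)=\frac{(a-b)^2}{a(1-b)+b(1-a)}\le|a-b|,$$

with $0/0=0$.

**Proposition 3.1.** *Let $u_1,\dots,u_n$ be independent and uniform on $\{-1,1\}^m$. Given these, let $G_{ij}$, $i<j$, be independent Bernoulli variables with means $f_{ij}(u_i\circ u_j)$. Let $\bar f_{ij}\in(0,1)$ be the average of $f_{ij}$. Suppose that for all $i<j$ and $k\le m$, with $v$ uniform,*

$$\Big(\sum_{I\ne\emptyset}|\hat f_{ij}(I)|\Big)^2\le\Lambda\bar f_{ij}(1-\bar f_{ij}),\qquad\mathbb E\,\eta\big(f_{ij}(v),f_{ij}(v^{(k)})\big)\le\eta_0\le\frac1{2n}.$$

*Then the Kullback–Leibler divergence of the law of $G$ from $\bigotimes_{i<j}\mathrm{Bernoulli}(\bar f_{ij})$ is at most $\Lambda n^3\eta_0^2$.*

For the exponential link all Fourier coefficients are nonnegative, which gives $\Lambda=O(\rho)$. One sign moves a typical distance by $O(1/m)$, which gives $\eta_0=O(\rho/m^2)$.

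**Proposition 3.2.** *Fix Euclidean points $y_i$, effects $\nu_i'\le0$ and radii $\sigma_i\in[c/2,c]$. Draw $G$ from (1) with these effects and with $z_i=(y_i,\sigma_iu_i/\sqrt m)$. Its law is within $C(c)\lambda^{3/2}/m^2$ in total variation of the law with independent edges and the same edge marginals.*

### 3.2. Matching the Link Probabilities

It remains to make the marginals agree with the curved model. For finite $\Omega$, a small change to $\phi$ does so exactly. For general $\Omega$, the map $\phi$ may need infinitely many coordinates. We keep $2m$ of them and compress the rest by a Gaussian projection, in the manner of Johnson and Lindenstrauss (1984). The randomness of that projection is the prior in Theorem 1.2, and its cost is the second term in (2).

If locations and fixed effects are independent under $F^\star$, they remain so in the imitation. When $m/\log n\to\infty$, all its nodes are at least $c/2$ apart with high probability. Its cliques therefore do not consist of nearby nodes, as LCM's Assumption 1.3(b) would have them do, although the graph gives no evidence of this.

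## 4. Testing Geometry from Graph Data in Growing Dimension

The test does not estimate the high-dimensional positions. It fits a low-dimensional model and certifies the fit on held-out pairs. Throughout this section $P$ is the matrix (1) on $V_0$, and $\mathcal S$ is the set of positive semidefinite matrices on $V_0$ with entries in $[0,\rho]$.

### 4.1. Estimating Probability of Edges

The pilot uses the mixture and chain-rule method of Yang and Barron (1999).

**Proposition 4.1.** *Let $\lambda\ge3$. There is an estimator $\hat P\in\mathcal S$, using no pair inside $V_0$, such that $\mathbb E\|\hat P-P\|_\circ^2\le C(\mathcal X)\lambda L$ for every $F^\star$ supported in $\mathcal X$.*

### 4.2. Certifying the Fit

Cycle counts of residuals are an established diagnostic for block models (Jin et al., 2025). A small triangle count alone does not certify a small error, because positive and negative eigenvalues of $P-\hat P$ can cancel. Since $P$ is positive semidefinite, sizeable negative eigenvalues can only arise in directions where $\hat P$ is large. The statistic $T_2$ checks those directions.

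**Proposition 4.2.** *Let $P,\hat P\in\mathcal S$ be deterministic, let the edges on $V_0$ be independent with means $P_{ij}$, and let $r^2\ge\lambda\ge1$. For an absolute constant $C$:*

1. *If $\|P-\hat P\|_\circ\le r$, the pilot fails with probability at most $C\lambda/r^2$.*
2. *If $\|P-\hat P\|_\circ^2\ge C_1\lambda^{1/2}r^{3/2}$, the pilot passes with probability at most $C\lambda/r^2$.*

### 4.3. Separation from the Null

The last ingredient shows that errors of order $q^{-1/2}$ per pair are unavoidable, however the locations and fixed effects are chosen.

**Proposition 4.3.** *Let Assumption 1.2 hold and let $q=o(n)$. Take the latent variables from one infinite i.i.d. sequence. Almost surely,*

$$\liminf_{n\to\infty}\ \frac q{\lambda^2}\inf_{P'\in\mathcal P(\kappa,q)}\|P-P'\|_\circ^2>0.$$

With $r^2$ slightly above $\lambda L$, Proposition 4.2 certifies a squared error of about $\lambda^{5/4}L^{3/4}$. Comparing this with $\lambda^2/q$ gives the condition in Theorem 1.3.

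## 5. Examples

**Example 1** (A hub and three communities). In the hyperbolic plane of curvature $-1$, place three sites at distance $1$ from a hub, at equal angles. Their mutual distance is $b=2\operatorname{arcsinh}(\frac{\sqrt3}2\sinh1)\approx1.788$. Since $b>\sqrt3$, the four sites embed in no Euclidean space. The kernel $d^2+2cd$ has negative type exactly when $b^2+2cb\le3(1+2c)$, so

$$c_0=\frac{b^2-3}{6-2b}\approx0.081.$$

A common fixed effect of $-0.05$ is therefore enough for Corollary 1.1(1). With $\rho=1$, nodes at the same site then link with probability about $0.9$.

**Example 2** (Continuous locations). Let the locations be uniform on a ball in hyperbolic space, or on a spherical cap smaller than a hemisphere, with $p\in\{2,3\}$. A nondegenerate triangle and the midpoint of one side violate the Euclidean formula for the length of a median. These four points embed in no Euclidean space. Corollary 1.1(2) applies whenever the fixed effects lie in a compact interval below $-c_0(\Omega)/2$.

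## 6. Conclusion

A bound on the latent dimension does part of the work of identifying curvature. In the settings of Corollary 1.1, the bound can grow almost as fast as the three-quarters power of the average degree, and no faster. The limit applies to every procedure based on the graph.

Several questions remain open. For dense graphs with infinitely many locations and $p\ge4$, we only place the threshold between $(n/\log n)^{3/4}$ and $n^{p/(p+1)}$. A gap likewise remains in sparse graphs with infinitely many locations when the second term of (2) dominates. The construction needs room to raise the fixed effects, so it says nothing about $\rho=1$ with $\nu\equiv0$. Finally, Algorithm 1 is designed to locate the statistical limit, and we do not claim that it is computationally efficient.

## Appendix A. Proofs

Constants $C$ may change from line to line and never depend on $n,\rho,q$ or $m$. We write $\|\cdot\|_s$ for Schatten norms and $\mathrm{kl}$ for the divergence between Bernoulli laws. We use the standard bounds

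$$\frac{(a-b)^2}{2\max(a,b)}\le\mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.\tag{3}$$

### A.1. Proofs Required for Theorems 1.1 and 1.2 (Sections 2 and 3)

**Proof of Proposition 2.1.** Use the Klein chart in the hyperbolic case and the gnomonic chart on the hemisphere. Then $\Omega$ lies in a closed ball $D$ about the origin, inside the chart, and totally geodesic hypersurfaces are affine hyperplanes. Relative to the Euclidean Crofton measure, the curved one has density proportional to $(1\pm s^2)^{-(p+1)/2}$, where $s$ is the distance of the hyperplane from the origin. This density is bounded above and below on hyperplanes meeting $D$.

Let $s_H(x)=\pm1$ record the side of the hyperplane $H$ on which $x$ lies. Integrate $s_H(x)s_H(y)$ over hyperplanes meeting $D$. The two measures give $b-2d(x,y)$ and $b_0-2|x-y|$, where $b,b_0$ are their total masses. Hence, in the positive semidefinite order on $D$,

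$$0\preceq C^{-1}(b_0-2|x-y|)\preceq b-2d\preceq C(b_0-2|x-y|).\tag{4}$$

For finitely supported complex measures on $D$, define the norm

$$\|\mu\|_*^2=\iint e^{-|x-y|}\,d\mu\,d\bar\mu=c_p\int\frac{|\hat\mu(\xi)|^2}{(1+|\xi|^2)^{(p+1)/2}}\,d\xi.$$

Call a kernel $A$ *tame* if $|\iint A\,d\mu\,d\mu'|\le C\|\mu\|_*\|\mu'\|_*$ for all such $\mu,\mu'$. The kernel $e^{-|x-y|}$ is tame by Cauchy–Schwarz. The constant kernel is tame by Plancherel's formula, applied to a smooth cutoff equal to one on $D$.

A tame kernel stays tame when multiplied by a kernel that is smooth near $D\times D$. Indeed, after a cutoff, the smooth kernel has a Fourier series with rapidly decreasing coefficients, and $\|e^{ik\cdot x}\mu\|_*\le C(1+|k|)^{(p+1)/2}\|\mu\|_*$.

For $t=|x-y|$ we have $t=(t/\sinh t)(\cosh t-e^{-t})$, and both $t/\sinh t$ and $\cosh t$ are smooth in $(x,y)$. So $|x-y|$ is tame. By (4) and Cauchy–Schwarz, $d$ is tame.

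Write $f(t)=g_1(t)+tg_2(t)$ with $g_1,g_2$ smooth and even. A smooth even function of $d$ is a smooth function of $d^2$, and $d^2$ is smooth throughout the chart. Therefore $f(d)$ is tame.

Finally, let $\mu$ be real with total mass zero. Then

$$-\iint|x-y|\,d\mu\,d\mu=\lim_{t\downarrow0}\frac1t\iint e^{-t|x-y|}\,d\mu\,d\mu=c_p\int\frac{|\hat\mu(\xi)|^2}{|\xi|^{p+1}}\,d\xi\ge\|\mu\|_*^2.$$

By (4), $-\iint d(x,y)\,d\mu\,d\mu\ge C^{-1}\|\mu\|_*^2$. Both claims follow. ∎

**Proof of Proposition 3.1.** *Step 1: comparison with erasures.* This is the binary case of the channel comparison of Polyanskiy and Wu (2020), in a mean-square form. Let $\xi$ be a sign with $\mathbb P(\xi=1)=\theta$. Let $Y$ be Bernoulli with mean $a$ if $\xi=1$ and mean $b$ otherwise. Then

$$\operatorname{Corr}(\xi,Y)^2=\frac{\theta(1-\theta)(a-b)^2}{\{\theta a+(1-\theta)b\}\{\theta(1-a)+(1-\theta)(1-b)\}}\le\eta(a,b).$$

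Let $Z$ be bounded and independent of $Y$ given $\xi$. Every function of a binary variable is affine, so $\operatorname{Var}\mathbb E(Z|Y)=\operatorname{Corr}(\xi,Y)^2\operatorname{Var}\mathbb E(Z|\xi)$. With $\eta=\eta(a,b)$, this gives

$$\mathbb E\{\mathbb E(Z|Y)^2\}\le(1-\eta)(\mathbb EZ)^2+\eta\,\mathbb E\{\mathbb E(Z|\xi)^2\}.\tag{5}$$

The inequality is immediate if $\xi$ or $Y$ is constant. Its right side corresponds to an observation that reveals $\xi$ with probability $\eta$ and otherwise reveals nothing.

*Step 2: one coordinate.* Fix a pair $e$, say $\{1,2\}$, and a coordinate $k$. Let $G_{-e}$ denote the observations on all other pairs. Condition on the collection $U$ of all coordinates of the $u_i$ other than the $k$th. Then $G_{ij}$ is an observation of $\xi_{ij}=u_{ik}u_{jk}$ as in Step 1. Its coefficient $\eta_{ij}$ is a function of $u_i\circ u_j$ that is determined by $U$.

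Replace the observations in $G_{-e}$ one at a time by erasure observations. At each step apply (5) with $Z=\xi_{12}$, conditionally on all the other current observations. At the end, the conditional mean of $\xi_{12}$ is zero unless a path of revealed pairs joins $1$ to $2$. To see this, flip all signs in the component of node $1$.

Such a path has length $l\ge2$, and there are at most $n^{l-1}$ paths of length $l$. Along a path the vectors $u_i\circ u_j$ are independent and uniform. Averaging over $U$ therefore gives

$$\mathbb E\{\mathbb E(\xi_{12}|G_{-e},U)^2\}\le\sum_{l\ge2}n^{l-1}\eta_0^l\le2n\eta_0^2.$$

*Step 3: summation.* Let $I\ne\emptyset$ and choose $k\in I$. The character $\prod_{s\in I}u_{1s}u_{2s}$ equals $\xi_{12}$ times a sign determined by $U$. By Jensen's inequality, its conditional mean given $G_{-e}$ has second moment at most $2n\eta_0^2$. The triangle inequality in $L^2$ yields

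$$\mathbb E\big[\{\mathbb E(G_e|G_{-e})-\bar f_e\}^2\big]\le2n\eta_0^2\,\Lambda\bar f_e(1-\bar f_e).$$

By Jensen's inequality again, the same bound holds when we condition only on the pairs preceding $e$ in a fixed order. The chain rule and (3) bound the divergence by $\binom n2\,2n\eta_0^2\Lambda$. ∎

**Proof of Proposition 3.2.** Put $\varphi(s)=e^{-\sqrt s}$, and let $\bar v$ be the average of the coordinates of $v$. Here

$$f_{ij}(v)=\rho e^{\nu_i'+\nu_j'}\varphi(\alpha-\beta\bar v),\qquad\alpha=|y_i-y_j|^2+\sigma_i^2+\sigma_j^2\ \ge\ \beta=2\sigma_i\sigma_j.$$

The nonconstant Taylor coefficients of $t\mapsto-\sqrt{\alpha-\beta t}$ are nonnegative. So all Taylor coefficients of its exponential are nonnegative, and the series converges on $[-1,1]$. It follows that the Fourier coefficients of $f_{ij}$ are nonnegative. They sum to $f_{ij}(\mathbf 1)$, which is at most $\rho$ and at most $e^{\sqrt{2\beta}}\bar f_{ij}$. Also $1-\bar f_{ij}\ge(1-e^{-c/2})/2$, because $\bar v\le0$ with probability at least $1/2$. We may therefore take $\Lambda=C\rho$.

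Suppose that $m\ge8$ and $\bar v\le1/4$. At both $v$ and $v^{(k)}$ the argument of $\varphi$ is at least $c^2/4$. The two values of $f_{ij}$ are then at most $\rho e^{-c/2}$, and their ratio is $1+O(1/m)$. Hence $\eta\le C\rho/m^2$. The event $\bar v>1/4$ has probability at most $e^{-m/32}$, and $\eta\le\rho$ always. So we may take $\eta_0=C\rho/m^2$ for every $m$.

If $n\eta_0\le1/2$, apply Proposition 3.1 and Pinsker's inequality. Otherwise $\lambda^{3/2}/m^2$ is bounded below and the claim is trivial. ∎

**Proof of Theorem 1.1.** Put $m=q-|\Omega|$, and let $T$ be the average of $m$ independent uniform signs. The function

$$\Phi_\sigma(s)=\mathbb E\,\varphi\{s+2\sigma^2(1-T)\}$$

is continuous and strictly decreasing in $s\ge0$ and in $\sigma\ge0$. As $\sigma$ increases, $\Phi_\sigma(0)$ falls from $1$ toward $2^{-m}$. For large $m$ we can thus choose $\sigma_m$, and then $S_m(t)$ for $t\ge0$, such that

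$$\Phi_{\sigma_m}(0)=e^{-c},\qquad\Phi_{\sigma_m}\{S_m(t)\}=e^{-c-t}.$$

Then $S_m(0)=0$. The law of large numbers and monotonicity give $2\sigma_m^2\to c^2$ and $S_m(t)\to t^2+2ct$.

By Proposition 2.1, the kernel $d^2+2cd=(d^2+2c_0d)+2(c-c_0)d$ is strictly negative on nonzero measures of mass zero. As $\Omega$ is finite, $S_m(d)$ has negative type for all large $m$. Choose $\phi:\Omega\to\mathbb R^{|\Omega|}$ with squared distances $S_m(d)$. Let $F_q$ be the law of the location $(\phi(x),\sigma_mu/\sqrt m)$ and the effect $\nu+c/2$, where $(x,\nu)\sim F^\star$ and $u$ is independent and uniform.

Given all $(x_i,\nu_i)$, the edge marginals are exactly those of the curved model. Apply Proposition 3.2 conditionally and average. ∎

**Proof of Theorem 1.2.** *Step 1: construction.* Round the locations to an $n^{-3}$-net $\Omega_n\subset\Omega$ of size $N\le Cn^{3p}$. This changes the graph law by at most $1/n$ in total variation, so we work with the rounded model. Choose an integer $m\le\min(q/4,n/\log n)$ that still satisfies (2) in place of $q$. This is possible because the maximum in (2) is at most $n^{\max\{3/4,\,p/(p+1)\}}$. Put

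$$\tau=m^{-1/p},\qquad\omega=\sqrt{n\lambda}\,\tau/m.$$

Then $\omega\to0$. Also $m\ge n^{1/3}$ eventually, so $\tau\log n\to0$.

Define

$$g(t)=\frac{c^4}4\Big\{\frac1{t+c}+\frac1{(t+c)^2}\Big\},\qquad S=d^2+2cd+\frac{g(d)-g(0)}m.$$

The restriction of $g$ to $[0,\infty)$ extends smoothly to $\mathbb R$. Since $c>c_0$, Proposition 2.1 shows that $S$ has negative type for large $m$. Choose $\phi:\Omega_n\to\mathbb R^N$ with $|\phi(x)-\phi(y)|^2=S(x,y)\le Cd(x,y)$.

The set $\Omega_n$ has a $C\tau$-net of at most $m$ points. After projecting out the span of their images, the residual of $\phi(x)$ has squared length at most $C\tau$. Its second moment matrix thus has trace at most $C\tau$. Project out the top $m$ eigenvectors of that matrix as well. We obtain an orthogonal decomposition $\phi=\phi_0+\psi$, where $\phi_0$ takes values in a space of dimension at most $2m$ and

$$|\psi(x)|^2\le C\tau,\qquad\|\mathbb E\,\psi(x)\psi(x)^\top\|_{\rm op}\le C\tau/m.\tag{6}$$

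Let $\Gamma$ be an $m\times N$ matrix of independent centered Gaussians of variance $1/m$. Put

$$E(x,y)=\psi(x)^\top(\Gamma^\top\Gamma-I)\psi(y),\qquad\sigma(x)^2=\Big\{\frac{c^2}2+\frac{g(0)}{2m}-E(x,x)\Big\}_+.$$

Given $\Gamma$, let $F_\Gamma$ be the law of the location $z=(\phi_0(x),\Gamma\psi(x),\sigma(x)u/\sqrt m)$ and the effect $\nu+c/2$. It uses at most $4m\le q$ dimensions. Let $\pi_n$ be the law of $F_\Gamma$.

*Step 2: typical events.* The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following. Take independent positive semidefinite $N\times N$ matrices of norm at most $a$, whose expected sum has norm at most $b$. Their sum has norm at least $t\ge eb$ with probability at most $N(eb/t)^{t/a}$.

Let $\Psi$ have rows $\psi(x_i)^\top$. By (6) and $n/m\ge\log n$, with probability tending to one,

$$\|\Psi\|_{\rm op}^2\le Cn\tau/m.\tag{7}$$

Fix latent variables $(x_i,\nu_i)$ satisfying (7). All the bounds below are uniform over such values.

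Each $E_{ij}=E(x_i,x_j)$ averages $m$ independent centered variables of subexponential norm at most $C\tau$. By the Bernstein and Markov inequalities, the event $\mathcal G$ defined by

$$\max_{i,j}|E_{ij}|\le\varepsilon:=C\tau\sqrt{\frac{\log n}m},\qquad\sum_{i,j}E_{ij}^2\le\frac{n^2\tau^2}{m\omega}$$

has probability $1-o(1)$. We may condition $\Gamma$ on $\mathcal G$. On this event $\sigma_i=\sigma(x_i)\in[c/2,c]$ for large $n$. By Proposition 3.2 we may also treat the edges as independent given $\Gamma$, with their marginal probabilities $\bar P_{ij}$. Both changes cost $o(1)$ in total variation.

*Step 3: the marginals.* Put $d_{ij}=d(x_i,x_j)$, $\ell_{ij}=d_{ij}+c$ and $T=u_i^\top u_j/m$. The definition of $\sigma(x)$ gives

$$|z_i-z_j|^2=\ell_{ij}^2+g(d_{ij})/m-2E_{ij}-2\sigma_i\sigma_jT.$$

Expand $\varphi$ of this quantity to third order in $T$. The remainder is $O(T^4)$, by smoothness for $|T|\le1/2$ and by boundedness otherwise. Odd moments of $T$ vanish, $\mathbb ET^2=1/m$ and $\mathbb ET^4\le3/m^2$. Expanding also in the remaining small terms gives

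$$\mathbb E_u\varphi(|z_i-z_j|^2)=\varphi(\ell_{ij}^2)+\varphi'(\ell_{ij}^2)\Big\{\frac{g(d_{ij})}m-2E_{ij}\Big\}+\frac{c^4}{2m}\varphi''(\ell_{ij}^2)+O(m^{-2}+\varepsilon^2).$$

Now $\varphi'(\ell^2)=-e^{-\ell}/(2\ell)$ and $\varphi''(\ell^2)=e^{-\ell}(\ell^{-2}+\ell^{-3})/4$. The two terms in $1/m$ cancel by the choice of $g$. With $P_{ij}$ the probabilities of the curved model,

$$\bar P_{ij}=P_{ij}\{1+E_{ij}/\ell_{ij}+O(m^{-2}+\varepsilon^2)\}.$$

Recall that $P_{ij}\le\rho e^{-c}$. By (3) and Pinsker's inequality, dropping the remainder changes the law by at most

$$C\sqrt{n\lambda}\,(m^{-2}+\varepsilon^2)\le C\omega(1+\tau\log n)\to0.$$

*Step 4: averaging over the projection.* It remains to compare independent edges of means $P_{ij}$ with the mixture, over $\Gamma\in\mathcal G$, of independent edges of means $P_{ij}(1+E_{ij}/\ell_{ij})$. Put $b_{ii}=0$ and $b_{ij}=P_{ij}/\{(1-P_{ij})\ell_{ij}^2\}\le C\rho$. Let $E'$ come from an independent copy $\Gamma'$. The $\chi^2$ divergence of the mixture satisfies

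$$1+\chi^2=\mathbb E\Big\{\prod_{i<j}(1+b_{ij}E_{ij}E'_{ij})\,\Big|\,\Gamma,\Gamma'\in\mathcal G\Big\}\le\frac1{\mathbb P(\mathcal G)}\sup_{\Gamma'\in\mathcal G}\mathbb E_\Gamma\exp\operatorname{tr}\{(\Gamma^\top\Gamma-I)M\},$$

where $M=\frac12\Psi^\top(b\circ E')\Psi$. By (7) and the definition of $\mathcal G$,

$$\frac{\|M\|_F^2}m\le\frac Cm\Big(\frac{n\tau}m\Big)^2\rho^2\,\frac{n^2\tau^2}{m\omega}=C\omega^3.$$

In particular, the eigenvalues $\mu_k$ of $M$ eventually satisfy $|\mu_k|\le m/4$. The Gaussian expectation is then

$$\prod_k(1-2\mu_k/m)^{-m/2}e^{-\mu_k}\le\exp(2\|M\|_F^2/m)\to1.$$

Thus $\chi^2\to0$. Averaging over the latent variables completes the proof. ∎

### A.2. Proofs Required for Theorem 1.3 (Section 4)

**Proof of Proposition 4.1.** Partition $\mathcal X$ into $J$ cells of diameter at most $1/\lambda$ in the metric $d(x,x')+|\nu-\nu'|$. We can arrange that $1+\log J\le CL$. Put $n'=n-|V_0|+2$ and $N'=\binom{n'}2$. Let $Q$ be the block model on $n'$ nodes with independent uniform cell labels, in which the link probability for two cells is the infimum of (1) over them.

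Fix the latent variables of $n'$ nodes, and let $\mathbb P_{\rm lat}$ be the conditional law of their graph. The true labels have weight $J^{-n'}$ in $Q$. Under those labels, each block probability $\underline P_e$ lies in $[e^{-2/\lambda}P_e,P_e]$. Hence $\mathrm{kl}(P_e\|\underline P_e)\le P_e\log(P_e/\underline P_e)\le2\rho/\lambda$, and

$$\mathrm{KL}(\mathbb P_{\rm lat}\|Q)\le n'\log J+2N'\rho/\lambda\le CnL.$$

Order the $N'$ pairs uniformly at random. Let $\tilde P_e\in[0,\rho]$ be the $Q$-probability of an edge at $e$ given the observations on the preceding pairs. Set it to zero if those observations have $Q$-probability zero. By the chain rule,

$$\sum_e\mathbb E\,\mathrm{kl}(P_e\|\tilde P_e)\le CnL.$$

After averaging over the i.i.d. latent variables, all terms are equal by exchangeability. By (3), $\mathbb E(\tilde P_e-P_e)^2\le C\lambda L/N'$. Averaging $\tilde P_e$ over the ordering preserves this bound.

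For each pair $e\subset V_0$, apply this rule to the graph induced on $e\cup V_0^c$. No observation inside $V_0$ is used. Summing over pairs gives $\mathbb E\|\tilde P-P\|_\circ^2\le C\lambda L$. Let $\hat P$ minimize $\|\cdot-\tilde P\|_\circ$ over $\mathcal S$. Since $P\in\mathcal S$, this at most doubles the error. ∎

**Proof of Proposition 4.2.** Put

$$\Delta=(P-\hat P)^\circ,\qquad a=\|\Delta\|_3,\qquad X=\operatorname{tr}\{(B+\rho I)\Delta^2\}.$$

Since $P,\hat P\in\mathcal S$, we have $\Delta\succeq-\hat P-\rho I$ and $\|\Delta\|_1\le3\lambda$. By Cauchy–Schwarz,

$$\|\Delta\|_F^2\le(3\lambda)^{1/2}a^{3/2}.\tag{8}$$

Also $0\preceq B\preceq\hat P$ and $B\preceq rI$. In particular $B_{ii}\le\rho$ and $\|B\|_F\le\lambda$.

*Step 1: moments.* Write $R=\Delta+\Xi$. The entries of $\Xi$ above the diagonal are independent and centered, with variance at most $\rho$. The matrices $R$ and $B^\circ$ have zero diagonal, so both statistics are multilinear in these entries. Therefore

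$$\mathbb ET_3=\operatorname{tr}\Delta^3,\qquad X-2\|\Delta\|_F^2\le\mathbb ET_2=\operatorname{tr}(B^\circ\Delta^2)\le X.$$

Distinct monomials in the entries of $\Xi$ are orthogonal. Grouping them by degree gives

$$\operatorname{Var}T_3\le C\big(\rho\|\Delta^2\|_F^2+n\rho^2\|\Delta\|_F^2+\lambda^3\big)\le C(a^4+\lambda^3),$$

$$\operatorname{Var}T_2\le C\big(\rho\|B^\circ\Delta\|_F^2+n\rho^2\|B\|_F^2\big)\le C(rX+\lambda^3).$$

The first line uses (8) and $\lambda\ge1$. The second uses $\|B^\circ\Delta\|_F^2\le2\operatorname{tr}(B^2\Delta^2)+2\rho^2\|\Delta\|_F^2\le2rX$.

*Step 2: negative eigenvalues.* Let $\Delta_-$ be the negative part of $\Delta$. We claim that

$$\|\Delta_-\|_3\le X^{1/3}+2(X/r)^{1/2}.\tag{9}$$

Let $\Pi$ project onto the eigenvectors of $\hat P$ with eigenvalue at most $r$. Put $\Delta'=\Pi\Delta\Pi$ and $B'=\Pi(B+\rho I)\Pi$. Since $r(I-\Pi)\preceq B$,

$$\|\Delta-\Delta'\|_3\le2\|(I-\Pi)\Delta\|_F\le2(X/r)^{1/2}.$$

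We also have $\Delta'\succeq-B'$ and $0\preceq B'\preceq B+\rho I$. A unit eigenvector $v$ of $\Delta'$ with eigenvalue $-\mu<0$ thus satisfies $\mu^3\le\mu^2v^\top B'v$. Summing gives

$$\|\Delta'_-\|_3^3\le\operatorname{tr}(B'\Delta'^2)=\operatorname{tr}(B'\Delta\Pi\Delta)\le X.$$

The quantity $\|\Delta_-\|_3$ is the Schatten 3-distance from $\Delta$ to the positive semidefinite cone. It is therefore 1-Lipschitz in $\Delta$, and (9) follows.

*Step 3: the two claims.* If $\|\Delta\|_F\le r$, then $a\le r$ and $X\le2r^3$. Both means are at most $2r^3$, and both variances are at most $C(r^4+\lambda^3)$. Chebyshev's inequality proves the first claim.

For the second, (8) gives $y:=a/r\ge20^4$. Suppose first that $X\ge6r^3+4\|\Delta\|_F^2$. Then $\mathbb ET_2-3r^3\ge X/2$, so

$$\mathbb P(T_2\le3r^3)\le C(rX+\lambda^3)/X^2\le C\lambda/r^2.$$

Otherwise (8) gives $X\le13r^3y^{3/2}$. By (9), $\|\Delta_-\|_3\le10ry^{3/4}\le a/2$. Hence $\mathbb ET_3=a^3-2\|\Delta_-\|_3^3\ge3a^3/4$, and

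$$\mathbb P(T_3\le3r^3)\le C(a^4+\lambda^3)/a^6\le C\lambda/r^2.$$

This proves the second claim. ∎

**Proof of Proposition 4.3.** By scaling, take $\rho=1$. Almost surely, every ball about each $\zeta_k$ contains a positive limiting fraction of the nodes. Fix such a realization. Suppose that along a subsequence some $P'\in\mathcal P(\kappa,q)$ satisfies $\|P-P'\|_\circ^2=o(n^2/q)$. Denote its effects by $\nu_i'$ and its distances by $d'_{ij}$. Put $h_i=\nu_i'-\nu_i$.

*Step 1: passing to distances.* By compactness, $P_{ij}\ge2w$ for a constant $w>0$. Some row $i_0$ has squared error $o(n)$, so all but $o(n)$ nodes satisfy $P'_{ii_0}\ge w$. Discard the others. The remaining nodes have $\nu_i'\ge\log w$ and $d'_{ii_0}\le-\log w$. Among them, $h_i$ and $d'_{ij}$ are bounded and $P'_{ij}\ge w^4$. Therefore

$$e_{ij}:=d'_{ij}-d_{ij}-h_i-h_j=\log(P_{ij}/P'_{ij})\quad\text{satisfies}\quad\sum_{i,j}e_{ij}^2=o(n^2/q).\tag{10}$$

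The sum includes the diagonal, which contributes $O(n)=o(n^2/q)$.

*Step 2: the effects cannot shift.* Fix $\delta\in(0,1)$. The constants $C$ below do not depend on $\delta$. For each $k$, the pigeonhole principle gives a bounded number $\bar h_k$ and a set $I_k$ of remaining nodes such that

$$|I_k|\ge\beta(\delta)n,\qquad d(x_i,\zeta_k)\le\delta,\qquad|h_i-\bar h_k|\le\delta\quad(i\in I_k),$$

where $\beta(\delta)>0$. On $I_k\times I_k$, write $f_\kappa(d'_{ij})-f_\kappa(2\bar h_k)=A_{ij}+Z_{ij}$, with

$$Z_{ij}=f_\kappa(2\bar h_k+Y_{ij})-f_\kappa(2\bar h_k),\qquad Y_{ij}=d_{ij}+h_i+h_j-2\bar h_k.$$

By (10), $\|A\|_F=o(n/\sqrt q)$.

To bound $Z$, use the factorization norm

$$\gamma_2(Y)=\inf\big\{\max_i|a_i|\,\max_j|b_j|:\ Y_{ij}=\langle a_i,b_j\rangle\big\}.$$

It is submultiplicative under entrywise products, as one sees by taking tensor products. It also satisfies $\|Y\|_1\le|I_k|\gamma_2(Y)$.

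Since $d$ has negative type, we can write $d_{ij}=|a_i|^2+|a_j|^2-2\langle a_i,a_j\rangle$ with $|a_i|^2=d(x_i,\zeta_k)\le\delta$. Hence $\gamma_2(Y)\le6\delta$. The Taylor series of the entire function $f_\kappa$ about $2\bar h_k$ then gives $\gamma_2(Z)\le C\delta$.

The matrix $A+Z$ has rank at most $q+3$ and trace $-|I_k|f_\kappa(2\bar h_k)$. Let $\Pi$ project onto its range. Then

$$|I_k|f_\kappa(2\bar h_k)=-\operatorname{tr}\{\Pi(A+Z)\}\le\sqrt{q+3}\,\|A\|_F+\|Z\|_1\le o(n)+C\delta|I_k|.$$

So $f_\kappa(2\bar h_k)\le C\delta$ for large $n$.

By (10), some pair in $I_k$ has $|d'_{ij}-2\bar h_k|\le5\delta$, and thus $f_\kappa(d'_{ij})\le C\delta$. Every distance $t$ in $\mathcal M^q(\kappa)$ satisfies $f_\kappa(t)\ge t^2/5$. It follows that $|\bar h_k|\le C\sqrt\delta$.

*Step 3: contradiction.* By (10) and averaging, there are nodes $i_k\in I_k$ with $e_{i_ki_l}=o(1)$ for all $k\ne l$. For large $n$ they satisfy

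$$|d'_{i_ki_l}-d(\zeta_k,\zeta_l)|\le C\sqrt\delta.$$

Any $K$ points of $\mathcal M^q(\kappa)$ embed isometrically in $\mathcal M^K(\kappa)$. Move the first of them to a fixed base point, let $\delta\to0$, and take a convergent subsequence. The limit is an isometric copy of $\zeta_1,\dots,\zeta_K$, contrary to Assumption 1.2. ∎

**Proof of Theorem 1.3.** Choose $r$ such that $r^2/(\lambda L)\to\infty$ and $q(r/\lambda)^{3/2}\to0$. The condition on $q$ makes this possible. Put $s^2=C_1\lambda^{1/2}r^{3/2}$. Then $s^2=o(\lambda^2/q)$, and $r\le s$ for large $n$. Given the latent variables and the pairs not contained in $V_0$, the matrices $P,\hat P\in\mathcal S$ are fixed and the edges on $V_0$ are independent. So Proposition 4.2 applies conditionally.

Under any $F\in\mathcal F(\kappa,q)$ we have $P\in\mathcal P(\kappa,q)$. Rejection then requires that the pilot pass while $\|\hat P-P\|_\circ\ge s$. By Proposition 4.2(2), this has probability at most $C\lambda/r^2\to0$, uniformly in $F$.

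Under $F^\star$, Proposition 4.1 and Markov's inequality give $\|\hat P-P\|_\circ\le r$ with probability tending to one. By Proposition 4.2(1), the pilot then passes with probability tending to one. By Proposition 4.3, with probability tending to one, every $P'\in\mathcal P(\kappa,q)$ satisfies $\|P-P'\|_\circ\ge2s$. On these events $\|\hat P-P'\|_\circ\ge s$ for all such $P'$, and the test rejects. ∎
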